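# NML Computation for Tree-Structured Multinomial Bayesian Networks in Time Polylogarithmic in the Sample Size

Claude

*Autonomous unpublished manuscript*

Model selection with the normalized maximum likelihood (NML) distribution requires a normalizing sum over all samples of size $n$. For tree-structured Bayesian networks with $K$ values per variable, the fastest algorithm we know of takes time of order $n^{3K-3}$. We first lower the exponent of exact computation to at most $\min\{2K-2,(25K-9)/16\}$. We then remove the polynomial dependence on $n$ for finite precision. For fixed $K$, the regret of any forest can be computed deterministically in time polynomial in the number of variables, in $\log n$, and in the number of digits required. For forests of bounded degree, the time is also nearly linear in the number of variables.

## 1. INTRODUCTION

Large discrete datasets, such as collections of aligned DNA sequences, are often modeled by Bayesian networks in which each variable has at most one parent. The *minimum description length* principle [1] chooses among these *Bayesian forests* by the code length that the *normalized maximum likelihood* (NML) distribution [2] assigns to the data. The likelihood is easy to evaluate. The difficulty lies in the normalizing sum, whose logarithm is called the *regret*.

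Kontkanen, Wettig, and Myllymäki [3] computed this sum by message passing. With $K$ values per variable and sample size $n$, an inner node costs $O(n^{K^2-1})$ operations. Mononen and Myllymäki [4] used matrices and generating polynomials to obtain a bound that equals $O(n^{3K-3})$ in this case. To our knowledge, it has not been improved since. For a single multinomial variable, there is a linear-time algorithm [5], and finite precision permits sublinear time [6]. Other work on networks has used Monte Carlo estimates [7] or replaced NML by a different criterion [8, 9].

The table summarizes our results for $m$ variables with $K$ values each. Exact algorithms are measured in arithmetic operations, and the other two in bit operations.

| Source | Result | Cost |
|---|---|---|
| [3] | exact | order $n^{K^2-1}$ |
| [4] | exact | order $n^{3K-3}$ |
| Theorem 1, with [10] | exact | $m\,n^{\min\{2K-2,\,(25K-9)/16\}+o(1)}$ |
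| Theorem 4 | regret within $\varepsilon$, any forest | $(m\log(n/\varepsilon))^{O(K)}$ |
| Theorem 6 | regret within $\varepsilon$, at most $\Delta$ children per node | $m\,(\log(nm/\varepsilon))^{O(K^2\Delta)}$ |

All three algorithms write messages as signed sums of exponentials. Barron, Roos, and Watanabe [11] used signed mixtures for NML, with one component per value of the sufficient statistic. Short exponential sums are a standard numerical tool [12, 13], and our interpolation on dyadic intervals follows Rokhlin [12]. Our use of matrix products resembles the multipoint evaluation of [14]. Splitting an operator into a finite-rank part and a small remainder is familiar from the theory of transfer operators [15].

Section 2 sets up the message recursion, and Section 3 gives the exact algorithm. Sections 4 and 5 give the finite-precision algorithms for general forests and for bounded degree. Section 6 concludes, and the longer proofs are in the appendix.

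## 2. THE NML DISTRIBUTION FOR BAYESIAN FORESTS

### 2.1. The model family

Let $\mathcal G$ be a forest on $X_1,\dots,X_m$, where $X_i$ has $K_i\ge2$ values, parent $\mathrm{pa}(i)$, and children $\mathrm{ch}(i)$. Roots are given a dummy parent with one value. Let $K\ge2$ bound $K_i$ for all nodes that have a child, and put $d=\sum_iK_i$.

For a sample $\mathbf x^n$, let $F^i_{\alpha\beta}$ count the observations with $X_{\mathrm{pa}(i)}=\alpha$ and $X_i=\beta$, and let $f^i_\alpha=\sum_\beta F^i_{\alpha\beta}$. The NML distribution is $\hat P(\mathbf x^n)/\mathcal C(\mathcal G,n)$, where

$$\hat P(\mathbf x^n)=\prod_{i,\alpha,\beta}\left(\frac{F^i_{\alpha\beta}}{f^i_\alpha}\right)^{F^i_{\alpha\beta}},\qquad \mathcal C(\mathcal G,n)=\sum_{\mathbf x^n}\hat P(\mathbf x^n).\tag{1}$$

Factors with exponent zero equal one. For a single variable with $l$ values, the normalizer is written $\mathcal C_{\rm MN}(l,r)$. It is at least one, and by [5],

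$$\mathcal C_{\rm MN}(l+2,r)=\mathcal C_{\rm MN}(l+1,r)+\frac rl\,\mathcal C_{\rm MN}(l,r).\tag{2}$$

Throughout, $n\ge2$, the tolerance $\varepsilon\le1/2$ is a power of two, and $\log$ has base two. The positive constants $C,c$ may change from line to line. They, and all implied multiplicative constants, depend only on $K$ (and on $\Delta$ for the results of Section 5). A constant implied by $O(\cdot)$ *in an exponent* is absolute. We write $x=e^{\pm\delta}y$ for $e^{-\delta}y\le x\le e^\delta y$.

### 2.2. The message recursion

Let $\Sigma_k(r)$ be the set of nonnegative integer $k$-vectors with sum $r$, and let $|\cdot|$ denote the $\ell_1$ norm of a vector. Define

$$b(x)=\frac{x^xe^{-x}}{\Gamma(x+1)},\qquad b(0)=1.$$

For a vector or matrix, $b$ denotes the product over the entries. For $f\in\Sigma_k(r)$ and $g\in\Sigma_l(r)$, put

$$W_{k,l}(f,g)=\frac1{b(f)}\sum_Fb(F),\qquad (W_{k,l}u)(f)=\sum_{g\in\Sigma_l(r)}W_{k,l}(f,g)u(g),\tag{3}$$

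where $F$ ranges over nonnegative integer matrices with row sums $f$ and column sums $g$. At node $i$, we take $k=K_{\mathrm{pa}(i)}$ and $l=K_i$, and we drop the subscripts. The recursion of [3] then takes the form

$$u_i=\prod_{j\in\mathrm{ch}(i)}\mathcal L_j,\qquad \mathcal L_i=Wu_i,\qquad \mathcal C(\mathcal G,n)=\prod_{i\text{ root}}\mathcal L_i(n).\tag{4}$$

Equation (47) of [3] is printed without the weights of the tables, so we verify (4). Fix a data column for the parent, with frequencies $f$. A table $F$ arises from $\prod f_\alpha!/\prod F_{\alpha\beta}!$ columns for $X_i$. This count times the factor of node $i$ in (1) equals $b(F)/b(f)$. Once the column of $X_i$ is fixed, the sums over its child subtrees factorize. Induction gives (4).

For the constant function $\mathbf 1$, we have

$$(W\mathbf 1)(f)=\prod_\alpha\mathcal C_{\rm MN}(l,f_\alpha)\ge1.\tag{5}$$

This is the message of a leaf. It also shows that all $u_i$ and $\mathcal L_i$ are at least one.

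## 3. EXACT NML FOR BAYESIAN FORESTS

Let $\omega(x,y,z)$ be the exponent of multiplying an $n^x\times n^y$ matrix by an $n^y\times n^z$ matrix over $\mathbb Q$.

**Theorem 1.** *The sum $\mathcal C(\mathcal G,n)$ can be computed exactly with $m\,n^{\tau_K+o(1)}+O(nd)$ rational operations, where*

$$\tau_K=1+\omega\big(\lfloor K/2\rfloor-1,\,K-1,\,\lceil K/2\rceil-1\big)\le\min\Big\{2K-2,\ 1+\frac{K-1}2\,\omega(1,2,1)\Big\}.$$

*Proof.* The exponential factors cancel in (3), so we may replace $b$ by $b_0(r)=r^r/r!$. Let $B(z)=\sum_rb_0(r)z^r$. Squaring $B$ and applying (2) gives all the multinomial normalizers in $O(n^2+nd)$ operations. Each leaf message, root message, or product of two messages then costs $O(n^{K-1})$.

Consider an inner node, so that $2\le k,l\le K$. Regard $u_i$ as a function of $(g_1,\dots,g_{l-1})\in\{0,\dots,n\}^{l-1}$, extended by zero. Applying an inverse Vandermonde matrix along each coordinate takes $O(n^l)$ operations and gives

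$$u_i(g)=\sum_y\gamma_y\prod_\beta y_\beta^{g_\beta},\qquad y\in\{1,\dots,n+1\}^{l-1}\times\{1\}.$$

For each term, the sum over $F$ factorizes by rows:

$$\mathcal L_i(f)=\frac1{b_0(f)}\sum_y\gamma_y\prod_{\alpha=1}^kq_{f_\alpha}(y),\qquad q_r(y)=[z^r]\prod_\beta B(zy_\beta).\tag{6}$$

Fast polynomial multiplication gives all $q_r(y)$ with $r\le n$ in $n^{l+o(1)}$ operations.

Split $f=(f',f'')$ into parts of lengths $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. For each of the $n+1$ values of $|f'|$, the sums in (6) are the entries of one matrix product, with factors indexed by $(f',y)$ and $(y,f'')$. The total cost is $n^{1+\omega(k_1-1,l-1,k_2-1)+o(1)}$, which covers the preceding steps. The bounds on $\tau_K$ follow from $\omega(x,y,z)\le x+y+z$ and from the monotonicity and homogeneity of $\omega$. □

Le Gall and Urrutia [16] proved $\omega(1,2,1)<3.252$. The recent preprint [10], which extends [17], gives $\omega(1,y,1)\le1+y+1/(4y)$ for $y\ge1/2$. This yields $\tau_K\le(25K-9)/16$. For a four-letter alphabet, the exponents of [3] and [4] are 15 and 9. Ours is 6 with ordinary matrix multiplication and at most $61/12$ with [10]. The rest of the paper does not use fast matrix multiplication.

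## 4. FINITE-PRECISION NML FOR GENERAL FORESTS

### 4.1. Exponential sums

A message has about $n^{K-1}$ entries, so a polylogarithmic algorithm cannot list them. We work instead with *transforms*

$$\phi(x)=\int_{[0,\infty)^k}e^{-\langle s,x\rangle}\,d\mu(s),\qquad x\in[0,\infty)^k,$$

of finite signed measures $\mu$. The *weight* $\|\phi\|$ is the total variation of $\mu$. It is subadditive and submultiplicative, and $|\phi(x)|\le\|\phi\|$. If $\mu$ has finite support, then $\phi$ is an *exponential sum*, and the coordinates of the support points are its *rates*. Put $\mathcal I=\{0\}\cup[1,2n]$.

The first lemma compresses a transform using only its values. The second shows that a slight perturbation of $W$ produces transforms. Both are proved in the appendix.

**Lemma 2.** *Let $k\le K$, let $p\ge\log(2n)$ be an integer, and suppose that $\|\phi\|\le M$ for a given integer $M\in[1,2^p]$. From the values of $\phi$ at $O(p^{2k})$ explicit points of $\mathcal I^k$, each given to $O(p)$ binary places, one can compute in $p^{O(K)}$ bit operations an exponential sum $[\phi]$ such that*

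$$|[\phi]-\phi|\le2^{-p}\ \text{ on }\{0,\dots,n\}^k,\qquad \|[\phi]\|\le\lambda M,\quad\text{where }\lambda=Cp^K.$$

*It has $O(p^{2k})$ terms. Its coefficients and rates are rationals of $O(p)$ bits, and its rates are $O(p)$.*

**Lemma 3.** *Let $0<\delta\le1/4$ and $k,l\le K$. There are a bound $A=(n/\delta)^C$ and a linear map $\tilde W=\tilde W_{k,l}$, from exponential sums in $l$ variables to transforms in $k$ variables, with the following properties.*

1. *$\|\tilde Wu\|\le A\|u\|$.*
2. *For $r\le n$ and $f\in\Sigma_k(r)$, we have $(\tilde Wu)(f)=\sum_{g\in\Sigma_l(r)}\tilde W(f,g)u(g)$, where $\tilde W(f,g)=e^{\pm\delta}W(f,g)$.*
3. *If $u$ has the size stated in Lemma 2, with $p\ge\log(n/\delta)$, then a value of $\tilde Wu$ on $\mathcal I^k$ can be computed to $O(p)$ places in $p^{O(K)}$ bit operations.*

### 4.2. The polylogarithmic-time algorithm

Leaves may have more than $K$ values, so we treat them through (2). The exponential sum

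$$\iota_\delta(x)=\frac n\delta\big(1-e^{-\delta x/n}\big)$$

satisfies $\iota_\delta(r)=e^{\pm\delta}r$ for $0\le r\le n$. Its weight is $2n/\delta$, which we may assume is at most $A$. Define

$$\tilde{\mathcal C}_1=1,\qquad\tilde{\mathcal C}_2=\tilde W_{1,2}\mathbf 1,\qquad\tilde{\mathcal C}_{j+2}=\tilde{\mathcal C}_{j+1}+\iota_\delta\,\tilde{\mathcal C}_j/j.\tag{7}$$

In the algorithms, a function inside brackets is never expanded. It is only evaluated at the points required by Lemma 2. The bounds $M$ are those established in the proofs.

> **Algorithm 1:** The regret of an arbitrary forest.
>
> 1. Set $\delta=\varepsilon/(2(K+5)d)$ and $p=\lceil Cd\log(nd/\varepsilon)\rceil$.
> 2. Process the nodes with children before parents.
>    - At a leaf, set $\phi_i=[\prod_\alpha\tilde{\mathcal C}_{K_i}(x_\alpha)]$.
>    - At any other node, set $v=[\prod_{j\in\mathrm{ch}(i)}\phi_j]$ and $\phi_i=[\tilde Wv]$.
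> 3. Output $\sum_{i\text{ root}}\ln\phi_i(n)$, evaluated within $\varepsilon/2$.

**Theorem 4.** *For every Bayesian forest whose non-leaf variables have at most $K$ values, Algorithm 1 computes $\ln\mathcal C(\mathcal G,n)$ within $\varepsilon$ in $(d\log(n/\varepsilon))^{O(K)}$ bit operations.*

*Proof.* The proof is given in the appendix. □

## 5. FINITE-PRECISION NML FOR FORESTS OF BOUNDED DEGREE

In Algorithm 1, the weights may grow exponentially with the size of a subtree, and $p$ must be large enough to cover the resulting cancellation. We now prevent this growth. In this section, all variables have at most $K$ values, and all nodes have at most $\Delta\ge1$ children.

### 5.1. Splitting the operator

Let $N$ be a positive integer. For $J\in\{0,\dots,N\}^k$, define the Bernstein weights

$$\chi_J(x)=\prod_{\alpha=1}^k\binom N{J_\alpha}e^{-J_\alpha x_\alpha/n}\big(1-e^{-x_\alpha/n}\big)^{N-J_\alpha}.$$

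They are nonnegative and sum to one, and $\sum_J\|\chi_J\|\le3^{NK}$.

Choose a nonnegative integer vector $x_J$ whose coordinates are within one of $-n\ln\max\{J_\alpha/N,1/e\}$. Let $f_J$ be a nearest point of $\Sigma_k(n)$ to $x_J$ in the $\ell_1$ norm. Such a point is obtained by only increasing, or only decreasing, coordinates. With $w=\tilde W\mathbf 1$, put

$$(Su)(x)=w(x)\sum_J\chi_J(x)\frac{(\tilde Wu)(f_J)}{w(f_J)},\qquad R=\tilde W-S.\tag{8}$$

Each quotient in (8) is an average of values of $u$ on $\Sigma_l(n)$. Therefore

$$\|Su\|\le A\,3^{NK}\max_{\Sigma_l(n)}|u|,\qquad\|Ru\|\le2A\,3^{NK}\|u\|.\tag{9}$$

The first bound depends only on the values of $u$, so applying $S$ discards any weight accumulated earlier. Applying $R$ can increase the weight, but the next lemma shows that it reduces the values. Let $R(f,g)$ be the matrix of $R$ on $\Sigma_k(n)\times\Sigma_l(n)$.

**Lemma 5.** *There are constants $C$ and $n_0$ such that, for $n\ge n_0$, $\delta\le1/n$, and $N=\lceil C(\log n)^{8K\Delta}\rceil$, every node $i$ satisfies*

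$$\sum_g|R(f,g)|\,u_i(g)\le\frac{\mathcal L_i(f)}{6\cdot4^\Delta}\qquad\text{for all }f\in\Sigma_k(n).\tag{10}$$

*Moreover, $\max\mathcal L_i\le n^C\min\mathcal L_i$ on $\Sigma_k(n)$.*

The proof is in the appendix. We enlarge the constant in $A$ so that $\max\mathcal L_i\le A\min\mathcal L_i$.

### 5.2. The nearly linear-time algorithm

A message is now stored as a sum $\phi_i=\sum_{t=0}^T\phi_{i,t}$. The index $t$ counts the applications of $R$, over all branches, that have not yet been followed by an application of $S$. The values of the components decay geometrically in $t$, so only logarithmically many are needed.

> **Algorithm 2:** The regret of a forest of bounded degree.
>
> 1. If $n<n_0$, evaluate (4) in floating point with $O(\log(m/\varepsilon))$ bits, output the logarithm, and stop.
> 2. Set $\delta=\varepsilon/(26mn)$, $T=\lceil\log(3^\Delta/\delta)\rceil$, $N$ as in Lemma 5, and $p=\lceil CT(N+T)\rceil$.
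> 3. For each node $i$, with children before parents:
>    - Let $U_t$ be the coefficient of $z^t$ in $\prod_{j\in\mathrm{ch}(i)}\sum_{s=0}^T\phi_{j,s}z^s$.
>    - Set $v_t=[U_t]$ for $0\le t<T$, and let $v=\sum_{t<T}v_t$.
>    - Compute $y$ within $1/8$ of $(\tilde Wv)(n,0,\dots,0)$. Let $\sigma_i\ge0$ be the least integer with $2^{-\sigma_i}y\le4A$.
>    - Set $\phi_{i,0}=[2^{-\sigma_i}Sv]$, and $\phi_{i,t+1}=[2^{-\sigma_i}Rv_t]$ for $0\le t<T$.
> 4. Output $(\ln2)\sum_i\sigma_i+\sum_{i\text{ root}}\ln\phi_i(n)$, evaluated within $\varepsilon/2$.

**Theorem 6.** *For every Bayesian forest with at most $K$ values per variable and at most $\Delta$ children per node, Algorithm 2 computes $\ln\mathcal C(\mathcal G,n)$ within $\varepsilon$ in*

$$m\,\big(\log(nm/\varepsilon)\big)^{O(K^2\Delta)}$$

*bit operations.*

*Proof.* The proof is given in the appendix. □

For fixed $K$ and $\Delta$, with $m/\varepsilon$ polynomial in $n$, computing the regret is therefore asymptotically cheaper than reading the data.

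## 6. CONCLUSION

The earlier algorithms for Bayesian forests run in time polynomial in the sample size, with a degree that grows with the number of values. For exact computation, we have reduced that degree for every $K\ge2$, and nearly halved it for large $K$. For computation to a guaranteed precision, we have replaced the polynomial in $n$ by a polynomial in $\log n$.

These are asymptotic bounds. We have not optimized the constants or tested the algorithms in practice. We leave open whether the degree restriction in Theorem 6 can be removed, and whether the regret can be approximated in time that is also polynomial in $K$.

## APPENDIX

## PROOFS OF THEOREMS

We first record some standard facts about $b$. Stirling's formula gives $b(r)\asymp(r+1)^{-1/2}$. Binet's integral for $\Gamma'/\Gamma$ gives, for $x>0$,

$$-(\ln b)'(x)=\int_0^\infty\kappa(t)e^{-xt}\,dt,\qquad\kappa(t)=\frac1t-\frac1{e^t-1}\in\Big(0,\frac12\Big).\tag{A.1}$$

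Thus $b(x)$ decreases and $\sqrt x\,b(x)$ increases. The function $a(x)=1/(xb(x))$ satisfies the same integral formula with $1-\kappa$ in place of $\kappa$.

A positive function whose negative logarithmic derivative is completely monotone is itself completely monotone. By Bernstein's theorem, it is then the Laplace transform of a positive measure [18]. Hence $b(x)$ and $a(x+1)$ are transforms, with weights $b(0)=1$ and $a(1)=e$.

### Proof of Lemma 2 (compression)

Interpolation of a function $\psi$ at the $D$ Chebyshev nodes of an interval of length $h$ has error at most $2(h/4)^D\max|\psi^{(D)}|/D!$. The absolute values of the Lagrange basis polynomials sum to at most $1+(2/\pi)\ln D\le D$ on the interval [19].

For $t\mapsto e^{-ty}$ on $[h,2h]$, with any $y\ge0$, the error is therefore at most

$$2\cdot4^{-D}\,(hy)^De^{-hy}/D!\le2\cdot4^{-D}.$$

The bound $2\cdot4^{-D}$ also holds on $[0,1/(2n)]$ when $y\le2n$.

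Take $D=Cp$. Starting with $[0,1/(2n)]$, add consecutive intervals $[h,2h]$ until the right endpoint $s^*$ is at least $2D$. Let $\Omega$ consist of their Chebyshev nodes. For a rate $s>s^*$, use the interpolation coefficients of $s^*$. For $y\in\mathcal I$, this adds an error of at most $e^{-2D}\le4^{-D}$.

Let $\Xi\subset\mathcal I$ consist of $0$ and the nodes of the intervals $[2^j,2^{j+1}]$ with $1\le2^j\le n$. Both $\Omega$ and $\Xi$ have $O(p^2)$ elements. Taking products over coordinates gives the following two statements, with $\eta=6k4^{-D}$.

(a) For each $s\in[0,\infty)^k$, there are coefficients $\ell_\zeta(s)$, of absolute sum at most $D^k$, such that

$$\Big|e^{-\langle s,\xi\rangle}-\sum_{\zeta\in\Omega^k}\ell_\zeta(s)e^{-\langle\zeta,\xi\rangle}\Big|\le\eta\qquad\text{for all }\xi\in\Xi^k.$$

(b) For each $x\in\{0,\dots,n\}^k$, there are coefficients $\ell'_\xi(x)$, of absolute sum at most $D^k$, such that

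$$\Big|e^{-\langle s,x\rangle}-\sum_{\xi\in\Xi^k}\ell'_\xi(x)e^{-\langle s,\xi\rangle}\Big|\le\eta\qquad\text{for all }s\in[0,\infty)^k.$$

Integrate (a) against the measure of $\phi$. This shows that some exponential sum with rates in $\Omega$ and weight at most $D^kM$ agrees with $\phi$ on $\Xi^k$ within $\eta M$.

Finding such coefficients is a linear feasibility problem. Replace the numbers $\phi(\xi)$ and $e^{-\langle\zeta,\xi\rangle}$ by rationals within $\eta D^{-k}$, and relax the tolerance to $3\eta M$. The problem remains feasible and can be solved in $p^{O(K)}$ bit operations [20]. Any solution $\psi$ satisfies $|\psi-\phi|\le5\eta M$ on $\Xi^k$.

Now integrate (b) against the measure of $\psi-\phi$, whose weight is at most $2D^kM$. On $\{0,\dots,n\}^k$, we obtain

$$|\psi-\phi|\le7D^k\eta M\le2^{-p-1},$$

provided the constant in $D$ is large enough. Finally, round the rates and coefficients toward zero to $O(p)$ places. This preserves the weight bound and adds an error of at most $2^{-p-1}$. □

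### Proof of Lemma 3 (the perturbed operator)

Put $\delta'=\delta/(2K^2)$. Apply Lemma 2 to $b(x)$ and $a(x+1)$, with precision parameter $q=\lceil C\log(n/\delta)\rceil$. The required values are computable in $q^{O(1)}$ bit operations by Stirling's series for $\ln\Gamma$ [21]. Both functions are at least $c/\sqrt n$ on $\{0,\dots,n\}$, so the absolute errors give small relative errors.

Call the first result $\tilde b$. Shift the argument of the second by one, obtaining an exponential sum $\tilde a$ that approximates $a$ on $\{1,\dots,n\}$. Since its rates are $O(q)$, the shift multiplies its weight by at most $e^{Cq}$.

We have $1/b(r)=ra(r)$ for $r\ge1$, and $1/b(0)=1$. Hence $\iota_{\delta'/2}(x)\tilde a(x)+e^{-qx}$ approximates $1/b$ on all of $\{0,\dots,n\}$. Define

$$\rho(x)=\big(\iota_{\delta'/2}(x)\tilde a(x)+e^{-qx}\big)\prod_{j=1}^{l-1}\big(1+\iota_{\delta'}(x)/j\big).$$

If the constant in $q$ is large enough, then for $0\le r\le n$,

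$$\tilde b(r)=e^{\pm\delta'}b(r),\qquad\rho(r)=e^{\pm l\delta'}\binom{r+l-1}{l-1}\Big/b(r).\tag{A.2}$$

Both exponential sums have weight at most $(n/\delta)^C$.

For $y\in(0,1]^l$, let $H_y(x)=\mathbb E\langle\theta,y\rangle^x$, with $\theta$ uniform on the probability simplex. This is a transform of weight one. The multinomial theorem and the Dirichlet moment formula give

$$\binom{r+l-1}{l-1}H_y(r)=\sum_{g\in\Sigma_l(r)}\prod_\beta y_\beta^{g_\beta}.\tag{A.3}$$

Write $\tilde b(x)=\sum_t\gamma_te^{-tx}$. For $u(g)=e^{-\langle s,g\rangle}$, define

$$(\tilde Wu)(x)=\prod_{\alpha=1}^k\Big(\rho(x_\alpha)\sum_{t_1,\dots,t_l}\gamma_{t_1}\cdots\gamma_{t_l}\,H_{(e^{-s_1-t_1},\dots,e^{-s_l-t_l})}(x_\alpha)\Big),\tag{A.4}$$

and extend linearly. Then $\|\tilde Wu\|\le\|\rho\|^k\|\tilde b\|^{kl}\|u\|$, which proves property 1.

By (A.3), at an integer point $f$,

$$(\tilde Wu)(f)=\prod_\alpha\frac{\rho(f_\alpha)}{\binom{f_\alpha+l-1}{l-1}}\ \sum_F\tilde b(F)\,u(\text{column sums of }F),$$

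where $F$ has row sums $f$. Property 2 follows from (A.2), since $2kl\delta'\le\delta$.

For property 3, formula (A.4) requires $p^{O(K)}$ values $H_y(x)$ in total. We have $H_y(0)=1$. For $1\le x\le2n$, the value $H_y(x)$ is $2n$-Lipschitz in $y$ in the maximum norm. We may therefore replace the $y_\beta$ by nearby *distinct* rationals in $(0,1]$ with $O(p)$ bits. The Hermite–Genocchi formula for divided differences then gives

$$H_y(x)=\binom{x+l-1}{l-1}^{-1}\sum_\beta\frac{y_\beta^{x+l-1}}{\prod_{\beta'\ne\beta}(y_\beta-y_{\beta'})}.$$

All denominators have absolute value at least $2^{-Cp}$, so $O(p)$ working bits suffice. □

### Proof of Theorem 4 (general forests)

By (2), (7), and induction,

$$\|\tilde{\mathcal C}_j\|\le A^{j-1},\qquad\tilde{\mathcal C}_j(r)=e^{\pm j\delta}\mathcal C_{\rm MN}(j,r)\quad(0\le r\le n).$$

Let $d_i$ be the sum of the $K_j$ over the subtree rooted at $i$.

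*Weights.* At a leaf, $\|\phi_i\|\le\lambda A^{KK_i}$. At any other node, the bound for $\|\phi_i\|$ is $\lambda^2A$ times the product of the bounds for its children. All weights at node $i$ are thus at most $(\lambda^2A^K)^{d_i}$. Since $\log\lambda=O(\log p)$ and $\log A=O(\log(nd/\varepsilon))$, a large enough constant in $p$ ensures that

$$(\lambda^2A^K)^d\le2^p,\qquad2^{-p}\le\delta/n.$$

Every use of Lemmas 2 and 3 is therefore valid.

*Errors.* We claim that $\phi_i=e^{\pm(K+5)\delta d_i}\mathcal L_i$ on $\Sigma_k(n)$. The exponent is at most $\varepsilon/2\le1/4$. Since the exact functions are at least one, every function compressed during the induction is at least $1/2$ on its frequency vectors. Each compression thus changes it there by a factor $e^{\pm4\delta}$.

A leaf has logarithmic error at most $(KK_i+4)\delta$. At any other node, the errors of the children add. The operator $W$ preserves relative error bounds because its entries are nonnegative. The two compressions and the replacement of $W$ by $\tilde W$ add at most $9\delta$. In both cases, the node contributes at most $(K+5)K_i\delta$. This proves the claim, and (4) gives the stated accuracy.

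*Time.* There are at most $2m$ compressions, and $p\ge d$. Products and the recurrence (7) are evaluated pointwise, with $p^{O(1)}$ working bits. By Lemmas 2 and 3, the total cost is $p^{O(K)}=(d\log(n/\varepsilon))^{O(K)}$. □

### Proof of Lemma 5 (the remainder)

Let

$$Z_l(r)=\sum_{g\in\Sigma_l(r)}b(g)=b(r)\,\mathcal C_{\rm MN}(l,r).$$

Induction on $l$, splitting each convolution at $r/2$, gives $Z_l(r)\asymp(r+1)^{l/2-1}$. Also, $\mathcal C_{\rm MN}(l,r)$ is nondecreasing in $r$. Indeed, the maximum likelihood of a sample is at most the sum of the maximum likelihoods of its extensions by one observation.

Fix $2\le l\le K$, and define the distribution $\nu_r(g)=b(g)/Z_l(r)$ on $\Sigma_l(r)$. By (3) and (5),

$$W(f,g)=(W\mathbf 1)(f)\,P(f,g),\qquad P(f,\cdot)=\nu_{f_1}*\dots*\nu_{f_k}.\tag{A.5}$$

Thus $P(f,\cdot)$ is the law of the column sums of a table with independent rows. We need two estimates for it.

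**Lemma 7.** *For $f,f'\in\Sigma_k(n)$, we have $\|P(f,\cdot)-P(f',\cdot)\|_1\le C(|f-f'|/n)^{1/4}$.*

*Proof.* We first show that, for $r\ge1$ and $z\in\Sigma_l(h)$,

$$\|\nu_{r+h}-\nu_r(\cdot-z)\|_1\le C\sqrt{h/r}.\tag{A.6}$$

We may assume that $h\le r$. If $g\ge z$ coordinatewise, the monotonicity of $b$, $\mathcal C_{\rm MN}(l,\cdot)$, and $\sqrt x\,b(x)$ gives

$$\frac{\nu_{r+h}(g)}{\nu_r(g-z)}\le\frac{Z_l(r)}{Z_l(r+h)}\le\frac{b(r)}{b(r+h)}\le\sqrt{1+h/r}.$$

Every other $g$ has a coordinate smaller than $h$. The total $\nu_{r+h}$-mass of such points is at most

$$l\sum_{j<h}b(j)\frac{Z_{l-1}(r+h-j)}{Z_l(r+h)}\le C\sqrt{h/r}.$$

The $\ell_1$ distance between two distributions is twice the sum of the positive parts of their difference. This proves (A.6).

Put $\eta=|f-f'|/n$. We may assume that $0<\sqrt\eta\le1/(2K)$. Let $f^0_\alpha=\min\{f_\alpha,f'_\alpha\}$ if this minimum is at least $\sqrt\eta\,n$, and let $f^0_\alpha=0$ otherwise. Then $h=n-|f^0|\le(K+1)\sqrt\eta\,n$. Some coordinate, say the first, has $f^0_1\ge n/(2K)$.

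For each $\alpha$ with $f^0_\alpha>0$, use (A.6) to replace $\nu_{f_\alpha}$ by a shift of $\nu_{f^0_\alpha}$, at a cost of $C\eta^{1/4}$. Conditioning on the remaining rows shows that $P(f,\cdot)$ is within $C\eta^{1/4}$ of a mixture of shifts of $P(f^0,\cdot)$ by vectors in $\Sigma_l(h)$.

By (A.6) for the first row, each such shift is within $C\eta^{1/4}$ of $P(f^0+(h,0,\dots,0),\cdot)$. The same argument applies to $f'$, and the triangle inequality finishes the proof. □

**Lemma 8.** *For $n\ge n_0$, every node $i$ and every $f\in\Sigma_k(n)$ satisfy*

$$\max_{\Sigma_l(n)}u_i\le\Lambda\,(Pu_i)(f),\qquad\text{where }\Lambda=C(\log n)^{K\Delta}.$$

*Proof.* Call $g\in\Sigma_l(n)$ *central* if all its coordinates are at least $n/(2l)$. There are at least $cn^{l-1}$ central points, and each has $\nu_n(g)\le Cn^{1-l}$. We show that, for all $k\le K$ and $f\in\Sigma_k(n)$,

$$P(f,g)\le C(\log n)^K\nu_n(g)\quad\text{for every }g,\tag{A.7}$$

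$$P(f,g)\ge cn^{1-l}\quad\text{for central }g.\tag{A.8}$$

For (A.7), let $s\le r$ and $g\in\Sigma_l(r+s)$. Put $\varphi_\beta(j)=b(j)b(g_\beta-j)/b(g_\beta)$ for $0\le j\le\min\{s,g_\beta\}$, and $\varphi_\beta(j)=0$ otherwise. Then

$$\frac{(\nu_s*\nu_r)(g)}{\nu_{r+s}(g)}=\frac{Z_l(r+s)}{Z_l(r)Z_l(s)}\,(\varphi_1*\dots*\varphi_l)(s).$$

One of $j$ and $g_\beta-j$ is at least $g_\beta/2$, so $\varphi_\beta(j)\le C(b(j)+b(g_\beta-j))$. The support has at most $s+1$ points and $b$ decreases. Hence

$$\|\varphi_\beta\|_1\le C\sqrt{s+1},\qquad\|\varphi_\beta\|_2^2\le C\log(s+2).$$

By the Cauchy–Schwarz inequality, the convolution is at most

$$\|\varphi_1\|_2\|\varphi_2\|_2\prod_{\beta\ge3}\|\varphi_\beta\|_1\le CZ_l(s)\log(s+2).$$

Since $Z_l(r+s)\le CZ_l(r)$, we get $\nu_s*\nu_r\le C\log(s+2)\,\nu_{r+s}$. Merging the rows one at a time proves (A.7).

For (A.8), note that $\nu_r\ge c(r+1)^{1-l}$ throughout $\Sigma_l(r)$. Let $f_1$ be the largest coordinate of $f$, and put $\vartheta=1/(2K^3)$. For each row $\alpha\ge2$, consider the event

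$$F_{\alpha\beta}\ge\lfloor(1-\vartheta/2)g_\beta f_\alpha/n\rfloor\quad\text{for all }\beta.$$

These lower bounds leave $t$ units to distribute, where $\vartheta f_\alpha/2\le t\le\vartheta n/2+l\le\vartheta n$ for $n\ge n_0$. The event contains $\binom{t+l-1}{l-1}\ge c(f_\alpha+1)^{l-1}$ vectors, so its probability is at least $c$. It also implies that $F_{\alpha\beta}\le g_\beta f_\alpha/n+\vartheta n$.

When all these independent events occur,

$$g_\beta-\sum_{\alpha\ge2}F_{\alpha\beta}\ge g_\beta f_1/n-K\vartheta n\ge0.$$

These differences form a vector in $\Sigma_l(f_1)$. The first row equals it with probability at least $cn^{1-l}$, which proves (A.8).

Now let $j$ be a child of $i$, and let $h\in\Sigma_{K_j}(n)$. Transposing the tables in (3) gives

$$W_{l,K_j}(g,h)=\frac{\prod_\alpha Z_l(h_\alpha)}{Z_l(n)}\cdot\frac{P(h,g)}{\nu_n(g)}.$$

The first factor does not depend on $g$. By (A.7) and (A.8), for every $g$ and every central $g^*$,

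$$W_{l,K_j}(g,h)\le C(\log n)^K\,W_{l,K_j}(g^*,h).$$

Multiply by $u_j(h)$, sum over $h$, and take the product over the children. This yields $\max u_i\le C(\log n)^{K\Delta}u_i(g^*)$. By (A.8), the central points have total $P(f,\cdot)$-mass at least $c$, and the lemma follows. □

We can now prove Lemma 5. Put $\tilde P(f,g)=\tilde W(f,g)/w(f)$, so that $\tilde P=e^{\pm2\delta}P$. By (8),

$$R(f,g)=w(f)\sum_J\chi_J(f)\big(\tilde P(f,g)-\tilde P(f_J,g)\big).$$

Under the probabilities $\chi_J(f)$, each $J_\alpha$ is binomial with success probability $e^{-f_\alpha/n}\in[1/e,1]$. The logarithm is Lipschitz on this interval, and $|f_J-f|\le2|x_J-f|$. The binomial variance bound therefore gives

$$\sum_J\chi_J(f)\,|f_J-f|/n\le C(N^{-1/2}+n^{-1}).$$

Lemma 7, Jensen's inequality, and $\delta\le1/n$ now imply

$$\sum_g|R(f,g)|\le C(N^{-1/8}+n^{-1/4})\,(W\mathbf 1)(f).$$

By Lemma 8 and (A.5), the left side of (10) is at most $C\Lambda(N^{-1/8}+n^{-1/4})\mathcal L_i(f)$. This proves (10) when $n_0$ and the constant in $N$ are large enough.

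Finally, (5) and Lemma 8 give $\max\mathcal L_i/\min\mathcal L_i\le\Lambda\max W\mathbf 1\le n^C$. □

### Proof of Theorem 6 (bounded degree)

If $n<n_0$, recursion (4) has $O(m)$ operations on positive numbers. Each node adds a bounded number of relative rounding errors to the sum of those of its children, so step 1 suffices. Assume that $n\ge n_0$.

Define the rescaled exact functions

$$\bar u_i=\prod_{j\in\mathrm{ch}(i)}\bar{\mathcal L}_j,\qquad\bar{\mathcal L}_i=2^{-\sigma_i}W\bar u_i.$$

Then $\mathcal C(\mathcal G,n)=2^{\sum_i\sigma_i}\prod_{i\text{ root}}\bar{\mathcal L}_i(n)$. Let $m_i$ be the number of nodes in the subtree of $i$, and put

$$Q=2\lambda^2A\,3^{NK}\big(8A^2(T+1)\big)^\Delta.$$

We have $\log Q=O(N+T+\log p)$. A large enough constant in $p$ thus ensures that

$$Q^{1+\Delta T}\le2^p,\qquad2^{T+1-p}\le\delta.\tag{A.9}$$

We prove the following by induction from the leaves. The first three statements are pointwise on $\Sigma_k(n)$.

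(i) $1\le\bar{\mathcal L}_i\le8A^2$.

(ii) $\phi_i=e^{\pm13\delta m_i}\bar{\mathcal L}_i$.

(iii) $\sum_t2^t|\phi_{i,t}|\le3\bar{\mathcal L}_i$.

(iv) $\|\phi_{i,t}\|\le Q^{1+\Delta t}$.

Note that $13\delta m\le\varepsilon/2\le1/4$. Assume (i)–(iv) for the children of $i$, if there are any.

*The product.* By (iv), $\|U_t\|\le(T+1)^\Delta Q^{\Delta(t+1)}$. For $t<T$, this is at most $2^p$, so Lemma 2 applies. By (iii), $\sum_t2^t|U_t|\le3^\Delta\bar u_i$. The discarded terms therefore satisfy

$$\sum_{t\ge T}|U_t|\le2^{-T}3^\Delta\bar u_i\le\delta\bar u_i.$$

By (A.9), the compression errors sum to at most $\delta$, even when multiplied by $2^t$. Since $\bar u_i\ge1$, it follows that $|v-\prod_j\phi_j|\le2\delta\bar u_i$. Also, $\prod_j\phi_j\ge\bar u_i/2$ by (ii). Hence, on $\Sigma_l(n)$,

$$v=e^{\pm(13(m_i-1)+8)\delta}\,\bar u_i,\qquad\sum_{t<T}2^t|v_t|\le4^\Delta\bar u_i.\tag{A.10}$$

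*Statement (i).* By (A.10) and Lemma 3, the number $y$ is within a factor of two of one value of $W\bar u_i$. Lemma 5 then gives $y/(2A)\le W\bar u_i\le2Ay$. The upper bound in (i) follows from the choice of $\sigma_i$. The lower bound follows from $W\bar u_i\ge1$ if $\sigma_i=0$, and from $2^{-\sigma_i}y>2A$ otherwise.

*Statement (iv).* By (A.10), $\max|v|\le2(8A^2)^\Delta$. From (9), we obtain

$$\|2^{-\sigma_i}Sv\|\le Q/\lambda,$$

$$\|2^{-\sigma_i}Rv_t\|\le2A\,3^{NK}\lambda(T+1)^\Delta Q^{\Delta(t+1)}\le Q^{1+\Delta(t+1)}/\lambda.$$

By (A.9), Lemma 2 applies to these functions and gives (iv).

*Statement (ii).* Since $S+R=\tilde W$, we have $|\phi_i-2^{-\sigma_i}\tilde Wv|\le\delta$. By (A.10) and the nonnegativity of $W$,

$$2^{-\sigma_i}\tilde Wv=e^{\pm(13m_i-4)\delta}\,\bar{\mathcal L}_i.$$

This is at least $1/2$, so the compressions contribute a further factor $e^{\pm4\delta}$.

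*Statement (iii).* Inequality (10) is unchanged when $u_i$ and $Wu_i$ are rescaled together. With (A.10), it gives

$$\sum_{t<T}2^t\,|2^{-\sigma_i}Rv_t|\le\bar{\mathcal L}_i/6.$$

Before compression, the components with positive index thus contribute at most $\bar{\mathcal L}_i/3$ to the sum in (iii). Since $Sv=\tilde Wv-Rv$, the component with index zero contributes at most $(2+1/6)\bar{\mathcal L}_i$. Compression adds at most $\delta\le\bar{\mathcal L}_i/2$. The total is at most $3\bar{\mathcal L}_i$, which completes the induction.

Statement (ii) at the roots proves the accuracy of the output.

*Time.* Each node requires $O(T)$ compressions. A value of $U_t$ is found by multiplying at most $\Delta$ numerical polynomials of degree $T$. A value of $Sv$ or $Rv_t$ requires $O(T(N+1)^K)$ evaluations of the kind in Lemma 3, and the divisors $w(f_J)$ are at least $1/2$. Each node therefore costs $p^{O(K)}$ bit operations. Since $p=O\big((\log(nm/\varepsilon))^{8K\Delta+1}\big)$, the theorem follows. □

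## REFERENCES

[1] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Transactions on Information Theory*, vol. 42, no. 1, pp. 40–47, 1996.

[2] Yu. M. Shtarkov, "Universal sequential coding of single messages," *Problems of Information Transmission*, vol. 23, no. 3, pp. 175–186, 1987.

[3] P. Kontkanen, H. Wettig, and P. Myllymäki, "NML computation algorithms for tree-structured multinomial Bayesian networks," *EURASIP Journal on Bioinformatics and Systems Biology*, Article ID 90947, 2007.

[4] T. Mononen and P. Myllymäki, "Computing the NML for Bayesian forests via matrices and generating polynomials," in *Proceedings of the IEEE Information Theory Workshop*, 2008.

[5] P. Kontkanen and P. Myllymäki, "A linear-time algorithm for computing the multinomial stochastic complexity," *Information Processing Letters*, vol. 103, no. 6, pp. 227–233, 2007.

[6] T. Mononen and P. Myllymäki, "Computing the multinomial stochastic complexity in sub-linear time," in *Proceedings of the 4th European Workshop on Probabilistic Graphical Models*, 2008.

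[7] T. Roos, "Monte Carlo estimation of minimax regret with an application to MDL model selection," in *Proceedings of the IEEE Information Theory Workshop*, 2008.

[8] T. Silander, T. Roos, P. Kontkanen, and P. Myllymäki, "Factorized normalized maximum likelihood criterion for learning Bayesian network structures," in *Proceedings of the 4th European Workshop on Probabilistic Graphical Models*, 2008.

[9] T. Silander, J. Leppä-aho, E. Jääsaari, and T. Roos, "Quotient normalized maximum likelihood criterion for learning Bayesian network structures," in *Proceedings of AISTATS*, 2018.

[10] P. Uznański, "Rectangular matrix multiplication from polynomial products," arXiv:2610.10494, 2026.

[11] A. Barron, T. Roos, and K. Watanabe, "Bayesian properties of normalized maximum likelihood and its fast computation," arXiv:1401.7116, 2014.

[12] V. Rokhlin, "A fast algorithm for the discrete Laplace transformation," *Journal of Complexity*, vol. 4, no. 1, pp. 12–32, 1988.

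[13] G. Beylkin and L. Monzón, "On approximation of functions by exponential sums," *Applied and Computational Harmonic Analysis*, vol. 19, pp. 17–48, 2005.

[14] M. Nüsken and M. Ziegler, "Fast multipoint evaluation of bivariate polynomials," in *Proceedings of the European Symposium on Algorithms*, 2004.

[15] V. Baladi, *Positive Transfer Operators and Decay of Correlations*, World Scientific, 2000.

[16] F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor," in *Proceedings of SODA*, 2018.

[17] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, 2026.

[18] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

[19] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[20] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.

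[21] R. P. Brent and P. Zimmermann, *Modern Computer Arithmetic*, Cambridge University Press, 2010.
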